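# No plain flag algebra proof exists for Turán's tetrahedron conjecture or for the crossing number formulas of Hill and Zarankiewicz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite programs of the plain flag algebra method: sums of squares on $N$ vertices, without added optimality conditions such as degree regularity. We give a general criterion under which these programs miss an extremal value for every $N$.

It implies that their upper bound on the Turán density of the tetrahedron is at least
$$\tfrac59+\gamma N^{-6},$$
where $\gamma>0$ is an absolute constant. So no computation of this kind, however large, proves Turán's conjecture. The same holds for the complete 3-graph on any $k\ge6$ vertices, with $\gamma$ depending on $k$. We also construct 3-graphs with edge density at least $\frac59+\varepsilon$ and tetrahedron density $O(\varepsilon^{4/3})$.

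For the crossing numbers of $K_n$ and $K_{n,n}$, the programs yield at most a fraction $1-\gamma N^{-8}$ of the asymptotic values of Hill and Zarankiewicz, even for geodesic drawings on the sphere.

## 1. Introduction

The starting point of this paper is the work of de Klerk, Pasechnik, and Schrijver [13]. By reducing a highly symmetric semidefinite program, they obtained asymptotically a fraction 0.8594 of Zarankiewicz's value for $\mathrm{cr}(K_{n,n})$, the subject of Turán's brick factory problem. Larger programs gave 0.8878 (Brosch and Polak [6]) and 0.96936 (Balogh et al. [3]). For $K_n$ they reach 0.9899 of Hill's value [3, 4]. Proofs of both formulas, by other means, have recently been announced [19].

The bounds in [3, 4] use the flag algebras of Razborov [22], which can be viewed as a symmetry reduction of sums of squares (cf. [21]). A principal target of that method is another problem of Turán, which remains open. A *3-graph* is a collection of triples, called edges, and a *tetrahedron* is a set of four vertices all of whose triples are edges. Turán conjectured that a tetrahedron-free 3-graph has edge density at most $\frac59+o(1)$ (cf. [12]). Computations have lowered the upper bound from 0.5617 [23] to below 0.5576 [16].

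In each case one may ask whether a large enough program would give the exact value. We show that it would not.

The programs are as follows. Let $\mathcal D_N$ be the finite set of admissible structures on $\{1,\ldots,N\}$. For $D\in\mathcal D_N$ and a sequence $I$ of $k$ distinct vertices, let $D[I]\in\mathcal D_k$ be the induced structure. Let $\mathcal F_N$ be the set of $S_N$-invariant probability distributions $\nu$ on $\mathcal D_N$ such that

$$(1)\qquad \sum_{D}\nu(D)\,\varphi(D[K,L])\,\varphi(D[K,L'])\ \ge\ 0$$

for all disjoint sequences $K,L,L'$ with $|L|=|L'|$ and all $\varphi:\mathcal D_{|K|+|L|}\to\mathbb R$. These conditions say that finitely many matrices, linear in $\nu$, are positive semidefinite. A *plain flag algebra proof* on $N$ vertices derives a linear inequality as a nonnegative combination of these constraints. Its conclusion therefore holds on all of $\mathcal F_N$.

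For tetrahedron-free 3-graphs, let $\tau_N$ be the maximum over $\mathcal F_N$ of the probability that $\{1,2,3\}$ is an edge. For good drawings of $K_N$, let $\eta_N$ be the minimum of the probability that $1,2,3,4$ span a crossing. Turán's value is $\frac59$ and Hill's is $\frac38$. We prove that for some $\gamma>0$ and all $N\ge4$,

$$(2)\qquad \tau_N\ \ge\ \tfrac59+\gamma N^{-6}\qquad\text{and}\qquad \eta_N\ \le\ \tfrac38-\gamma N^{-8}.$$

Section 2 gives the general criterion. We apply it to Turán densities in Section 3, and to the crossing numbers of $K_n$ and $K_{n,n}$ in Section 4. No computer calculations are used.

## 2. Magnifying a sum of squares

We restrict a proof to a finite-dimensional family of weighted structures and magnify it at an extremal point. Only terms of the lowest degree survive.

Let $U$ be a finite-dimensional Euclidean space. A *weight system* is a finite family $(\ell_j)_{j\in J}$ of affine functions on $U$ with $\sum_j\ell_j=1$, together with a subset $J_0\subseteq J$, such that:

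- the $\ell_j$ with $j\in J_0$ are linear, nonzero, pairwise nonproportional, and span the dual of $U$;
- $\ell_j(0)>0$ for $j\notin J_0$;
- the polytope $P:=\{x\mid \ell_j(x)\ge0\text{ for all }j\}$ has nonempty interior.

Write $\ell_S:=\prod_{j\in S}\ell_j$. Let $\Sigma_N$ be the cone of polynomials $\sum_{S\subseteq J}\ell_S\sigma_S$, where each $\sigma_S$ is a sum of squares and each term has degree at most $N$. We say that a form $f$ of degree $d\geq 1$ *splits* if

$$(3)\qquad f=\sum_{S\subseteq J_0,\ |S|\le d}\ell_S\sigma_S,$$

where each $\sigma_S$ is a form of degree $d-|S|$ that is nonnegative on $U$. Necessarily $\sigma_S=0$ if $d-|S|$ is odd.

We use Markov's inequality for convex bodies [27]: there is a constant $C_P$ such that $\max_P|\nabla g|\le C_P(\deg g)^2\max_P|g|$ for every polynomial $g$.

**Theorem 1.** *Let $f$ be a form of degree $d$ that does not split. Then there is a $\gamma>0$ such that for each $N\ge d$ there is a linear functional $\Lambda$ on the polynomials of degree at most $N$ with*

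$$(4)\qquad \Lambda\ge0\text{ on }\Sigma_N,\qquad \Lambda(1)=1,\qquad \Lambda(f)\le-\gamma N^{-2d}.$$

**Proof.** We first show that there is a $\gamma>0$ with $f+\gamma N^{-2d}\notin\Sigma_N$ for all $N\geq d$. Suppose not. Then for a sequence of numbers $\varepsilon\in(0,1]$ tending to $0$, there are $N=N(\varepsilon)$ and representations in $\Sigma_N$:

$$(5)\qquad f+\varepsilon N^{-2d}=\sum_{S\subseteq J}g_S,\qquad g_S=\ell_S\sigma_S.$$

The constants $C_1,C_2$ below are independent of $\varepsilon$ and $N$.

Put $\rho:=\sum_{j\in J_0}\ell_j$. On $P$ we have $0\le\rho\le1$ and $|x|=O(\rho(x))$, hence $f=O(\rho^d)$. Let $q$ be the polynomial of degree $N-1$ with
$$q(\sin^2s)=\Big(\frac{\sin Ns}{N\sin s}\Big)^2,$$
and put $\psi:=q(\rho)^{2d}$. Then $\psi\ge0$ on $U$ and $\psi(0)=1$. On $P$ we have $\psi\le1$ and $\psi\rho^d\le N^{-2d}$. Each term in (5) is nonnegative on $P$, so

$$(6)\qquad 0\le\psi g_S\le C_1N^{-2d}\quad\text{on }P.$$

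Let $g$ have degree at most $(2d+1)N$, and let $g^{[i]}$ be its homogeneous part of degree $i$. Since $0\in P$, applying Markov's inequality $i$ times gives

$$(7)\qquad |g^{[i]}(x)|\le\frac{(C_2N^2|x|)^i}{i!}\max_P|g|\qquad\text{for all }x\in U.$$

Set $\theta:=\varepsilon^{1/(2d)}$, $t:=\theta N^{-2}$, and $G_S(x):=t^{-d}\psi(tx)g_S(tx)$. By (6) and (7), the terms of $G_S$ of degree greater than $d$ have total absolute value at most $C_1\theta e^{C_2|x|}$. Likewise $|\psi(tx)-1|\le\theta e^{C_2|x|}$. Both bounds tend to $0$ uniformly on bounded sets. Moreover,

$$(8)\qquad \sum_SG_S(x)=\psi(tx)\big(f(x)+\sqrt\varepsilon\big).$$

As $tP\subseteq P$, each $G_S$ is nonnegative on $P$, and hence uniformly bounded there by (8). Since $P$ has nonempty interior, the coefficients of $G_S$ in degrees at most $d$ stay bounded. So along a subsequence, each $G_S$ converges pointwise on $U$ to a polynomial $f_S$ of degree at most $d$.

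We have $\sum_Sf_S=f$, and $0\le f_S\le f$ on $P$. Thus $f_S(sx)=O(s^d)$ as $s\downarrow0$, for each $x\in P$. Hence $f_S$ is a form of degree $d$.

Fix $x\in U$ and put $S':=S\cap J_0$. For small $t$ we have $\ell_j(tx)>0$ for all $j\notin J_0$, and then $\ell_{S'}(x)G_S(x)\ge0$. Therefore $\ell_{S'}f_S\ge0$ on all of $U$. For $j\in S'$, the product $\ell_{S'}$ changes sign at a generic point of the hyperplane $\ell_j=0$, so $f_S$ vanishes on that hyperplane. It follows that $\ell_{S'}$ divides $f_S$, with a nonnegative quotient. So $f$ splits, a contradiction.

It remains to find $\Lambda$. The products of $N$ of the $\ell_j$, with repetitions allowed, belong to $\Sigma_N$ and span the polynomials of degree at most $N$. Each has a positive coefficient in the expansion of $1=(\sum_j\ell_j)^N$. So $1$ is an interior point of $\Sigma_N$. By separation, there is a nonzero $\Lambda$ that is nonnegative on $\Sigma_N$ and satisfies $\Lambda(f+\gamma N^{-2d})\le0$. Then $\Lambda(1)>0$, and scaling gives (4). ∎

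To pass from polynomials to structures, we use random sampling. A *model* for a weight system consists of probability measures $\mu_j$ $(j\in J)$ on a space $\Omega$, and a measurable rule $\Delta$ that assigns a structure in $\mathcal D_k$ to almost every $k$-tuple of points, for each $k$. We require that $\Delta$ commutes with restriction and relabelling.

For $x\in P$, we sample points independently from $\mu_x:=\sum_j\ell_j(x)\mu_j$. The probability of an event on $d$ vertices is then a polynomial in $x$ of degree at most $d$.

**Corollary 1a.** *Let $E\subseteq\mathcal D_d$. Suppose that, for a sequence of models for one weight system, the probability of $E$ converges on $P$ to $\beta+f$, where $\beta$ is a constant and $f$ is a form of degree $d$ that does not split. Then there is a $\gamma>0$ such that for all $N\ge d$,*
$$\min_{\nu\in\mathcal F_N}\nu\big(D[1,\ldots,d]\in E\big)\ \le\ \beta-\gamma N^{-2d}.$$

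**Proof.** Take $\Lambda$ as in (4), and fix one of the models. Let $p_D(x)$ be the probability that $N$ sampled points give $D\in\mathcal D_N$, and define $\nu(D):=\Lambda(p_D)$. Each $p_D$ is a nonnegative combination of products of $N$ of the $\ell_j$, and $\sum_Dp_D=1$. So $\nu$ is an $S_N$-invariant probability distribution.

With $k:=|K|$, the left-hand side of (1) is the value of $\Lambda$ at

$$(9)\qquad \sum_{j_1,\ldots,j_k}\ell_{j_1}\cdots\ell_{j_k}\int q_\omega^2\;d(\mu_{j_1}\times\cdots\times\mu_{j_k})(\omega),$$

where $q_\omega(x):=\int\varphi(\Delta(\omega,\omega'))\,d\mu_x^{|L|}(\omega')$ is a polynomial of degree at most $|L|$. Each integral in (9) has a positive semidefinite Gram matrix, so it is a sum of squares. Hence (9) belongs to $\Sigma_N$, and $\nu\in\mathcal F_N$.

Polynomials of bounded degree that converge on $P$ converge coefficientwise. So along the sequence of models, the $\nu$-probability of $E$ tends to $\beta+\Lambda(f)$. ∎

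Note that $\nu$ is supported on structures that occur in the model.

## 3. Turán densities

We use the construction of Fon-Der-Flaass [9], which contains the extremal examples of Kostochka [14]. Take an orientation of a complete tripartite graph with parts $V_0,V_1,V_2$. Indices are taken modulo 3. Call a triple an edge if it is not contained in one part and none of its vertices has arcs to both others.

In a tetrahedron, no part contains three vertices and each vertex has outdegree at most 1. Parts of sizes $2,1,1$ would give five arcs, which is too many. So

$$(10)\qquad\text{each tetrahedron is a directed 4-cycle between two parts.}$$

Suppose that each part is divided into classes, and that a random vertex falls in class $v$ with probability $x_v$. Let the arcs be oriented independently, with probabilities depending only on the two classes. Write $\frac13+y_i$ for the probability of $V_i$. Write $\frac13+\delta_v$ for the probability that a vertex of class $v$ has an arc to a random vertex.

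A triple has at most one vertex of outdegree 2. So the probability that a random triple is not an edge equals $\sum_i(\frac13+y_i)^3+3\sum_vx_v(\frac13+\delta_v)^2$. Counting arcs gives $\sum_vx_v\delta_v=-\frac12\sum_iy_i^2$. Also $\sum_iy_i^3=3y_0y_1y_2$, since $\sum_iy_i=0$. Hence this probability is

$$(11)\qquad \tfrac49+3\Big(y_0y_1y_2+\sum_vx_v\delta_v^2\Big).$$

Now divide $V_i$ into classes $A_i,B_i,C_i$, of *levels* $1,2,3$ respectively. Orient a pair between $V_i$ and $V_{i+1}$ *forward*, from $V_i$ to $V_{i+1}$, if the larger of its two levels is odd. Otherwise orient it *backward*. In a 4-cycle between two parts, a vertex of largest level is a source or a sink. So by (10) there is no tetrahedron.

Give the classes $B_i$ and $C_i$ probabilities $b_i$ and $c_i$, and give $A_i$ probability

$$(12)\qquad a_i:=\tfrac13-b_{i+1}-c_i.$$

These nine functions of $(b,c)\in\mathbb R^6$ form a weight system, in which the $b_i$ and $c_i$ are the linear members. Our construction is a model for it. The origin is Turán's own example.

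We have $y_i=b_i-b_{i+1}$. Put $z_i:=y_{i-1}+c_{i+1}-c_{i-1}$. The outneighbours of a vertex in $A_i$, $B_i$, $C_i$ have total probability

$$(13)\qquad a_{i+1}+c_{i+1}+b_{i-1}=\tfrac13,\qquad c_{i+1}+a_{i-1}+b_{i-1}=\tfrac13+z_i,\qquad \tfrac13+y_{i+1},$$

respectively. So (11) equals $\frac49+3F$, where $F$ is the cubic form

$$(14)\qquad F(b,c):=y_0y_1y_2+\sum_ib_iz_i^2+\sum_ic_iy_{i+1}^2.$$

**Theorem 2.** *There is a $\gamma>0$ with $\tau_N\ge\frac59+\gamma N^{-6}$ for all $N\ge4$.*

**Proof.** By Corollary 1a, applied to the event that a triple is not an edge, it suffices to show that $F$ does not split. Suppose that

$$(15)\qquad F=\sum_ib_iP_i+\sum_ic_iQ_i+G,$$

where the $P_i$ and $Q_i$ are positive semidefinite quadratic forms and $G$ has nonnegative coefficients.

Let $W$ be the plane on which $b_0=b_1=b_2$ and $c_0=c_1=c_2$. All $y_i$ and $z_i$ vanish on $W$, and hence so does $F$. Evaluating (15) at the positive points of $W$ shows that $G=0$ and that all $P_i,Q_i$ vanish on $W$. Being positive semidefinite, they are invariant under translation by $W$. Translating (14) and (15) by vectors of $W$ gives

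$$(16)\qquad \sum_iP_i=\sum_iz_i^2,\qquad \sum_iQ_i=\sum_iy_i^2.$$

So $Q_i$ vanishes when $b=0$, and therefore depends on $b$ only. Also, $P_i$ and its gradient vanish wherever $z_0=z_1=z_2=0$. Comparing (14) and (15),

$$(17)\qquad y_0y_1y_2=\sum_ic_i\big(Q_i(b)-y_{i+1}^2\big)+\sum_ib_i\big(P_i-z_i^2\big).$$

Consider the point with $b=(0,1,2)$ and $c_i=-b_{i+1}$. There all $z_i$ are $0$, so the last sum in (17) vanishes together with its gradient. Differentiating (17) with respect to $c_i$ at this point gives $Q_i(b)=y_{i+1}^2$. So the right-hand side of (17) is $0$ at this point. The left-hand side is $2$, a contradiction. ∎

For the complete 3-graph on $k$ vertices, Turán's conjectured density is $1-4/(k-1)^2$ (cf. [12]). Define $\tau_N(k)$ as $\tau_N$, with this 3-graph forbidden instead of the tetrahedron.

**Corollary 2a.** *For each $k\ge6$ there is a $\gamma_k>0$ with $\tau_N(k)\ge1-\dfrac4{(k-1)^2}+\gamma_kN^{-6}$ for all $N\ge k$.*

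**Proof.** Write $k-1=m_0+m_1+\cdots+m_s$, with $m_0=3$ and all $m_i\in\{2,3\}$. Take disjoint blocks with probabilities $m_i/(k-1)$. In block 0 place the model above. In each other block with $m_i=3$, place that model with $b=c=0$. A block with $m_i=2$ contains no edges. All triples not contained in a block are edges.

A complete subhypergraph has at most $m_i$ vertices in block $i$, so it has fewer than $k$ in total. A random triple fails to be an edge with probability
$$\sum_i\Big(\frac{m_i}{k-1}\Big)^3\frac4{m_i^2}+\frac{81F}{(k-1)^3}=\frac4{(k-1)^2}+\frac{81F}{(k-1)^3}.$$
Corollary 1a applies again. ∎

A small change in the construction shows the obstruction in actual hypergraphs.

**Theorem 3.** *There is a constant $C$ such that, for each sufficiently small $\varepsilon>0$, there are arbitrarily large 3-graphs with edge density at least $\frac59+\varepsilon$ and tetrahedron density at most $C\varepsilon^{4/3}$.*

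**Proof.** For small $t>0$, take $b=(2t,6t,4t)$ and $c=(0,6t,9t)$. Then $y=(-4t,2t,2t)$ and $z=(-t,5t,-4t)$. Independently, reverse each arc from $C_1$ to $B_2$ with probability $\frac12$, and each arc from $B_1$ to $C_2$ with probability $\frac23$.

By (13), we now have $\delta_v=-t$ on each $B_i$, and $\delta_v=0$ on all other nonempty classes. So by (11) the edge probability is
$$\tfrac59-3(-16t^3+12t^3)=\tfrac59+12t^3.$$

We claim that no tetrahedron contains a vertex $u$ of level 1. By (10), its four arcs are alternately forward and backward. Let $v$ and $v'$ be joined to $u$ by the forward and the backward arc, respectively. Then $v'$ has level 2 and $v$ does not. The fourth vertex $u'$ is joined to $v$ by a backward arc. Every backward arc still has an end of level 2, so $u'$ has level 2. But then the arc between $u'$ and $v'$ is backward, a contradiction.

The vertices of levels 2 and 3 have total probability $27t$. So the tetrahedron probability is at most $(27t)^4$. Take $12t^3=2\varepsilon$. On $n$ random vertices both densities have variance $O(1/n)$, and the theorem follows. ∎

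This gives a second reason why no plain proof of the bound $\frac59$ exists. Such a proof is an inequality between $S_N$-averaged functions on $\mathcal D_N$. If its functions $\varphi$ are extended by zero, it fails by at most a constant on the $N$-vertex 3-graphs that contain a tetrahedron. Averaging over the $N$-subsets of a large 3-graph would then bound the excess over $\frac59$ by a constant times the tetrahedron density, plus $o(1)$. This contradicts Theorem 3.

## 4. Crossing numbers

A drawing is *good* if any two edges meet at most once, in a common end or a proper crossing, and no three edges pass through one crossing. In this section $\mathcal D_N$ consists of the good drawings of $K_N$ on the sphere, up to orientation-preserving homeomorphism. Recording less, such as only the rotation system, can only weaken the program.

We use random geodesic drawings, as did Moon [18]. Represent a signed point $(a,\epsilon)\in\mathbb R^2\times\{\pm1\}$ by the unit vector in the direction of $\epsilon(1,a)\in\mathbb R^3$, and join points by shortest arcs. Let $\chi(a,p,q)$ be the sign of the determinant with rows $(1,a),(1,p),(1,q)$.

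Consider four signed points in general position. Let $s_1,\ldots,s_4$ be the signs of the coefficients in the affine dependence of $a_1,\ldots,a_4$. There is a crossing if and only if exactly two of the $\epsilon_is_i$ are positive. So the indicator of a crossing is

$$(18)\qquad \tfrac18\Big(3-\sum_{i<j}\epsilon_i\epsilon_js_is_j+3\prod_i\epsilon_is_i\Big).$$

If $\{i,j,k,l\}=\{1,2,3,4\}$, then $s_is_j=-\chi(a_i,a_k,a_l)\chi(a_j,a_k,a_l)$. As the $s_i$ are not all equal, $\prod_is_i=-1-\sum_{i<j}s_is_j$. (This is the relation between convex quadrilaterals and $k$-edges found in [1, 17].)

Now sample the signed points from an absolutely continuous distribution. Let the measures $w$ and $h$ on $\mathbb R^2$ be the sum and the difference of its parts with $\epsilon=1$ and $\epsilon=-1$. Put $u(p,q):=\int\chi(a,p,q)\,dh(a)$. If $h(\mathbb R^2)=0$, taking expectations in (18) shows that the crossing probability is

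$$(19)\qquad \tfrac38+\tfrac34\Big(\iint u^2\,dw\,dw+3\iint u^2\,dh\,dh\Big).$$

**Theorem 4.** *There is a $\gamma>0$ with $\eta_N\le\frac38-\gamma N^{-8}$ for all $N\ge4$. This remains true if $\mathcal D_N$ is restricted to geodesic drawings.*

**Proof.** We construct models whose crossing probabilities tend to $\frac38+\frac34f$, for a quartic form $f$ that does not split. Corollary 1a then gives the theorem.

*The models.* Let $n$ be large, to be specified below. Let $\Gamma$ be the stretched grid (cf. [7]) of the points $(i,(2n)^j)$ with $1\le i,j\le n$. Write $x_a$ for the first coordinate of $a$. If $a,p,q\in\Gamma$ lie in distinct rows and distinct columns, the largest height dominates the determinant. So

$$(20)\qquad \chi(a,p,q)=\operatorname{sgn}(x_p-x_a)\quad\text{if }q\text{ is the highest of the three.}$$

Let $V$ be the space of $h\in\mathbb R^\Gamma$ with all column sums $0$, and let $\|h\|:=\sum_p|h_p|$. On the space of pairs $(w,h)\in\mathbb R^\Gamma\times V$, take the weight system

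$$(21)\qquad \ell_{p,\pm}:=\tfrac12(w_p\pm h_p)\quad(p\in\Gamma),\qquad \ell_\infty:=1-\sum_pw_p.$$

For small $\lambda>0$, let $\mu_{p,\pm}$ be uniform on the box $p+[0,\lambda^2]\times[0,\lambda]$, with sign $\pm$. Let $\mu_\infty$ be uniform on the far box $[0,1]\times[\lambda^{-3},2\lambda^{-3}]$, with a uniformly random sign. We parametrize all boxes by the unit square and let $\lambda\to0$.

The signed measure in (19) vanishes on the far box and on every half-plane with vertical boundary. Consider a line through two sampled points, at least one of them in the far box. For almost all parameter values, at the heights of the small boxes this line stays within distance $O(\lambda^3)$ of a vertical line. Since the small boxes have width $\lambda^2$, we get $u\to0$. So these pairs do not contribute to (19) in the limit.

For $p,q\in\Gamma$, the mean of $u^2$ over the boxes of $p$ and $q$ is a quadratic form in $h$, lying between $0$ and $\|h\|^2$. Choose a sequence $\lambda\to0$ along which all these forms converge, and call the limits $A_{pq}$. Then (19) tends to $\frac38+\frac34f$, where

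$$(22)\qquad f(w,h):=\sum_{p,q\in\Gamma}(w_pw_q+3h_ph_q)A_{pq}(h).$$

Let $p,q$ lie in different rows and different columns. Let $V_{pq}$ consist of the $h\in V$ that vanish on the columns of $p$ and $q$, and put $u_{pq}(h):=\sum_a\chi(a,p,q)h_a$. Then

$$(23)\qquad A_{pq}=u_{pq}^2\quad\text{and}\quad A_{pp}=A_{qq}=0\qquad\text{on }V_{pq}.$$

Indeed, no grid point of a third column lies on the line $pq$. This follows from (20) if its row differs from those of $p$ and $q$, and is clear otherwise. Moreover, the line through two points of one box becomes vertical in the limit, so it leaves each other column entirely on one side.

*Consequences of a splitting.* Suppose that $f$ splits. Since $f(w,0)=0$, all terms in (3) vanish when $h=0$ and $w>0$. So the terms with $|S|=4$ are zero, and the quadratic forms $\sigma_S$ with $|S|=2$ depend on $h$ only. Collect these forms according to whether the two signs in $S$ agree. This gives

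$$(24)\qquad f=\sigma_\emptyset+\sum_{p,q}\Big(w_pw_q(R^+_{pq}+R^-_{pq})+h_ph_q(R^+_{pq}-R^-_{pq})\Big)+(\text{terms of degree 1 in }w),$$

where $R^\pm_{pq}=R^\pm_{qp}$ are positive semidefinite quadratic forms on $V$.

For fixed $h$, the polynomial $\sigma_\emptyset$ is nonnegative and has degree at most 2 in $w$. So the matrix with entries $(A_{pq}-R^+_{pq}-R^-_{pq})(h)$ is positive semidefinite. Its $2\times2$ principal minors give

$$(25)\qquad R^+_{pq}+R^-_{pq}\ \le\ A_{pq}+\sqrt{A_{pp}A_{qq}}\ \le\ 2\|h\|^2.$$

Put $E_{pq}:=3A_{pq}-R^+_{pq}+R^-_{pq}$. Then $|E_{pq}(h)|\le5\|h\|^2$. Setting $w=0$ in (24) gives

$$(26)\qquad \sum_{p,q}h_ph_qE_{pq}(h)\ge0\qquad\text{for all }h\in V.$$

If $p,q$ lie in different rows and different columns, (23) and (25) give $0\le R^\pm_{pq}\le u_{pq}^2$ on $V_{pq}$. So on that space each $R^\pm_{pq}$ is a multiple of $u_{pq}^2$, with a factor in $[0,1]$. Hence there are numbers $\kappa_{pq}=\kappa_{qp}$ with

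$$(27)\qquad E_{pq}=\kappa_{pq}u_{pq}^2\ \text{ on }V_{pq},\qquad 2\le\kappa_{pq}\le4.$$

*Test vectors.* Let $M$ be a large integer. Call $h$ a *test vector* if it has one entry $1$ and one entry $-1$ in each of $M$ columns, no two of them in the same row, and all its other entries are $0$. From here on, all implied constants are absolute.

Let $p,q$ be in the support of $h$, in different columns, with $q$ higher than $p$. Let $v_{pq}$ be the sum of the entries of $h$ that are higher than $q$ and lie strictly on the same side of the column of $p$ as $q$ does. Deleting the four entries in the columns of $p$ and $q$ gives a vector $h'\in V_{pq}$.

For $a$ in the support of $h'$, rule (20) shows that $\chi(a,p,q)$ equals $\operatorname{sgn}(x_p-x_a)$ if $a$ is lower than $q$, and $\operatorname{sgn}(x_q-x_p)$ otherwise. Subtracting $\sum_a\operatorname{sgn}(x_p-x_a)h'_a=0$ gives $u_{pq}(h')=\pm2v_{pq}+O(1)$. By polarization, the bound on $|E_{pq}|$ gives $E_{pq}(h)=E_{pq}(h')+O(M)$. Pairs within one column contribute $O(M^3)$ to (26). Therefore

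$$(28)\qquad \sum\kappa_{pq}h_ph_qv_{pq}^2\ \ge\ -O(M^3),$$

where the sum is over the pairs $p,q$ just described.

We use the product Ramsey theorem [10]: given $s$ and $r$, if $n$ is large enough, then every $r$-colouring of $\binom{[n]}2\times\binom{[n]}2$ is constant on some $\binom I2\times\binom{I'}2$ with $|I|=|I'|=s$. Two columns and two rows of $\Gamma$ determine a rectangle. Colour it by the values of $\lfloor M\kappa_{pq}\rfloor$ on its ascending and its descending diagonal. There are at most $(2M+1)^2$ colours.

So we can choose $n$, depending only on $M$, such that some subgrid with $M$ columns and $2M$ rows is monochromatic. On this subgrid, $\kappa_{pq}$ is within $1/M$ of a number $\kappa'\geq2$ for ascending pairs, and of a number $\kappa''\ge2$ for descending pairs.

Apply (28) to a test vector $h$ in the subgrid, and to the vector obtained by reversing the order of the $M$ columns. Reversal preserves the $v_{pq}$ and exchanges ascending and descending pairs. Adding the two inequalities and dividing by $\kappa'+\kappa''$ gives

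$$(29)\qquad T(h):=\sum h_ph_qv_{pq}^2\ \ge\ -O(M^3).$$

*A test vector violating (29).* Number the columns of the subgrid $1,\ldots,M$ from the middle outwards, alternating between the two sides. Number its rows upwards. In column $s$, put $-1$ in row $s$ and $1$ in row $M+s$.

First let $q$ be in row $s\le M$. Then $h_ph_q=1$ for all lower $p$, and $v_{pq}$ counts the columns numbered at most $s$ on the relevant side of $p$. It takes each of the values $1,\ldots,s-1$ once. Summing over $s$, these pairs contribute $\frac1{12}M^4+O(M^3)$.

Next let $q$ be in row $M+s$, and put $r:=M-s$. Now $v_{pq}$ counts the columns numbered above $s$ on the relevant side of $p$. A column numbered below $s$ supplies two points $p$, whose terms cancel. Each of the $r$ columns numbered above $s$ supplies one point $p$, with $h_ph_q=-1$. There are $r/2+O(1)$ such columns on either side of $q$, and on each side $v_{pq}$ runs from $r/2+O(1)$ to $r-1$. This gives $-\frac7{12}r^3+O(r^2)$. Summing over $r$, these pairs contribute $-\frac7{48}M^4+O(M^3)$.

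Thus $T(h)=-\frac1{16}M^4+O(M^3)$, which contradicts (29) for large $M$. So $f$ does not split. ∎

For $K_{N,N}$, consider the distributions on good drawings that are invariant under $S_N\times S_N$ and satisfy (1) whenever corresponding entries of $L$ and $L'$ lie in the same colour class. Let $\zeta_N$ be the least probability that a given $K_{2,2}$ has a crossing. Zarankiewicz's value is $\frac14$.

**Corollary 4a.** *There is a $\gamma>0$ with $\zeta_N\le\frac14-\gamma N^{-8}$ for all $N\ge2$, even for geodesic drawings.*

**Proof.** We average as in Richter and Thomassen [25]. Take an optimal distribution for $K_{2N}$, and delete the edges inside two fixed halves of the vertex set. The result is feasible for $K_{N,N}$. A good drawing of $K_4$ has at most one crossing, and two of its three perfect matchings lie in a given $K_{2,2}$. By invariance, $\zeta_N\le\frac23\eta_{2N}$. ∎

## 5. Concluding remarks

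We compare these results with earlier work. Hatami and Norine [11] showed that some valid graph density inequalities have no sum of squares proof, and Blekherman, Raymond, Singh, and Thomas [5] found small examples. Potechin [20] proved an error of order at least $N^{-2}$ for the minimum triangle density at suitable edge densities depending on $N$. We know of no earlier obstruction for Turán's tetrahedron conjecture. Razborov [24] proved that conjecture for the 3-graphs obtained by the construction of Fon-Der-Flaass from complete multipartite graphs. So the form (14) is nonnegative on the orthant, and Theorem 2 already applies to a class in which the conjecture is true.

Ruling out sums of squares by their lowest-order terms at a zero is a classical idea. It occurs in the study of bad points (Delzell [8]), and Laurent and Vargas [15] used it for copositive matrices. Degree lower bounds based on polynomial approximation inequalities go back to Stengle [26]. The argument of Baldi and Slot [2] for the hypercube is the closest to Theorem 1. Our main contribution is to find forms that do not split within these extremal problems.

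The results have limits. The complete 3-graph on five vertices is not covered. We have not estimated the constants $\gamma$, and the exponents need not be optimal. For comparison, Hill's formula [19] gives $\eta_N\ge\mathrm{cr}(K_N)/\binom N4=\frac38-O(1/N)$.

Finally, the theorems concern the programs $\mathcal F_N$ as defined. They do not exclude proofs that distinguish cases, divide by expressions vanishing at the extremal examples, or use properties of an optimal structure such as degree regularity. By Theorem 2, any flag algebra proof of Turán's conjecture must use some ingredient beyond (1).
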